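# Capacity-independent pricing of non-elementary routes for the capacitated arc routing problem

Claude

*Autonomous unpublished manuscript*

*Keywords:* Arc routing; Column generation; Knapsack problems; Shortest paths

**Abstract.** Column generation for the *capacitated arc routing problem* (CARP) depends on a fast pricing routine. Letchford and Oukil priced non-elementary routes in $O(Q(|E|+|V|\log|V|))$ time, where $Q$ is the vehicle capacity. We show that the capacity can be removed from this bound. Suppose that the graph is undirected, the costs are positive reals, the demands are positive integers no larger than $W$, and no loop elimination is imposed. Then exact pricing takes $O(|E|\min\{Q,\,|V|W+W^2\})$ unit-cost operations, after $O(|E|+|V|\log|V|)$ pre-processing that does not depend on the dual prices. A second exact algorithm takes $O(|V||E|^2W\log^3(2W))$ operations. We also show that pricing is at least as hard as the undirected constrained shortest path problem. When $W=O(|V|)$, our first bound matches the classical bound for that problem.

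## 1. Introduction

Winter gritting, refuse collection and postal delivery all call for vehicles that service streets. The basic model for such operations is the *capacitated arc routing problem* (CARP) of Golden and Wong [1]. An instance consists of a connected undirected graph $G=(V,E)$ with a depot, real costs $c_e>0$, a non-empty set $E_R\subseteq E$ of *required* edges with positive integer demands $q_e$, and an integer capacity $Q\ge\max_e q_e$. One seeks a cheapest collection of closed walks from the depot that service every required edge once, with no walk servicing more than $Q$ units.

Leading exact methods solve a set covering or set partitioning formulation by column generation. Each iteration supplies dual prices $\pi_e$ and asks for a route of minimum reduced cost. To keep this *pricing problem* tractable, one admits *non-elementary* routes, which may service an edge repeatedly. The main theorem of Letchford and Oukil [2] solves it in $O(Q(|E|+|V|\log|V|))$ time.

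Their algorithm performs one shortest-path computation for each load from $0$ to $Q$. Later advances make each computation cheaper, but leave the factor $Q$ in place. We improve both factors. Let $W$ be the largest demand. Under the conventions stated at the end of this section, we prove the following results, all with deterministic algorithms.

1. After $O(|E|+|V|\log|V|)$ pre-processing, each exact pricing call takes $O(|E|\min\{Q,\,|V|W+W^2\})$ time (Theorem 1). For bounded demands this is $O(|V||E|)$, whatever the capacity.
2. Exact pricing is also possible in $O(|V||E|^2W\log^3(2W))$ time (Theorem 2). So $W$ can replace $Q$ as the pseudo-polynomial parameter with essentially the same exponent.

The first gain can be polynomial even when several vehicles are needed. Suppose that all edges are required with unit demand, $|E|=\Theta(|V|^{3/2})$, and $Q$ is a tenth of the total demand. The bound then falls from $O(|V|^3)$ to $O(|V|^{5/2})$. On the other hand, if $|E|=O(|V|)$ and $Q$ is at most the total demand, the worst-case gain over [2] is only the factor $\log|V|$. We give evidence that no polynomial gain is possible there, and offer a fast heuristic with a guarantee instead.

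Section 2 reviews earlier methods. Section 3 contains the pricing algorithms, and Section 4 the shortest-path routine that they call. Section 5 gives the hardness result, and Section 6 concludes.

We use the following conventions. The graph has no self-loops but may have parallel edges. We write $n=|V|$ and $w_e=c_e-\pi_e$, and $d(u,v)$ is the distance with respect to $c$. Logarithms are binary. Each traversal in a walk is either a *service*, with reduced cost $w_e$ and load $q_e$, or is *deadheaded*, with reduced cost $c_e$ and no load. A *route* is a closed walk from the depot, possibly empty, with no restriction on repeated services. It is *feasible* if its load is at most $Q$. Pricing means finding a feasible route of minimum reduced cost $z^*$. Consecutive services of one edge may be reported by their number. Arithmetic and comparisons on reals take unit time, as do word operations on integers of $O(\log(|E|Q))$ bits. Costs and prices are never rounded.

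## 2. Existing approaches to pricing

Three lines of work bear on our results.

### 2.1. The layered approach

Let $f(i,q)$ be the least reduced cost of a walk from the depot to $i$ with load exactly $q$. Let $g(i,0)$ be $0$ at the depot and $\infty$ elsewhere. Letchford and Oukil [2] evaluate, for increasing $q$,

$$g(i,q)=\min\{f(j,q-q_e)+w_e:\ e=\{i,j\}\in E_R,\ q_e\le q\}\qquad(q\ge1),\tag{1}$$

$$f(i,q)=\min_{j\in V}\{g(j,q)+d(j,i)\}\qquad(q\ge0).\tag{2}$$

For each $q$, step (1) takes $O(|E|)$ time. The *deadheading step* (2) takes one call of Dijkstra's algorithm with Fibonacci heaps [3]. Bode and Irnich [4,5] extended the method to forbid short service loops. This strengthens the relaxation but does not lower the running time.

### 2.2. Faster shortest-path routines

For integer data on a word RAM, Thorup's algorithm [6] performs step (2) in linear time, which gives $O(Q|E|)$. For real data, Pettie and Ramachandran [7] need $O(|E|\log\alpha(|E|,|V|))$ time per source after pre-processing, where $\alpha$ is the inverse Ackermann function. Gholami et al. [8] treat step (2) explicitly. After pre-processing, they need $O(k(|E|+|V|\log^{(k)}|V|))$ time for any $k\ge1$, where $\log^{(k)}$ is the $k$-fold logarithm. With any of these routines, the layered approach still takes time at least proportional to $Q|E|$.

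### 2.3. The knapsack approach

In the unbounded knapsack problem, a large capacity is mostly filled by the item of best ratio (Gilmore and Gomory [9]), and one can then work modulo its weight (Gomory [10]). Some optimal solution uses only logarithmically many distinct items (Eisenbrand and Shmonin [11]). There are also algorithms that are roughly quadratic [12] or nearly linear [13] in the largest weight. These results do not apply directly to pricing, because an edge is available only if the route pays to reach it, and because all degrees must be even.

One can adapt the repeated halving of [12] by storing a $|V|\times|V|$ matrix for each load. This gives $O(|V|^3W^2\log Q)$ time, and the new min-plus product algorithms [14] lower the exponent $3$ slightly. That approach can beat ours on almost complete graphs with very small demands, but it gains nothing from sparsity.

## 3. Pricing without dependence on the capacity

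We first describe the shape of an optimal route, and then derive two exact algorithms and a heuristic. The exact algorithms use Theorem 3 of Section 4, which performs the deadheading step in $O(|E|)$ time after pre-processing.

### 3.1. The structure of optimal routes

Let $F$ be the largest total demand of a forest of required edges, so that $F\le(n-1)W$. Put $\kappa=2\lceil\log W\rceil+2$. For a vertex $v$ that meets a required edge, let $e(v)$ be an incident required edge minimising $w_e/q_e$. Let $V^-$ be the set of such vertices with $w_{e(v)}<0$. A *pair* on $e$ consists of two services of $e$, out and back.

The next lemma combines the exchange arguments of [9,11] with the parity and connectivity conditions of a route.

**Lemma 1.** *If $z^*<0$, then some optimal route consists of a route $R_0$, called its frame, together with $y_e\ge0$ pairs on each required edge $e$, where:*

*(a) at most $\kappa$ edges have $y_e>0$, and each of them has an end on $R_0$;*

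*(b) $R_0$ has load at most $3F+2W^2$ and makes at most $3n+\kappa$ services;*

*(c) $\sum_{e\ne e(v)}y_e<W$ for some vertex $v\in V^-$ on $R_0$.*

**Proof.** Take an optimal route, with vertex set $U$. Fix a set $S$ of its traversals that forms a spanning tree on $U$, keeping each traversal's status as serviced or deadheaded. Choose $v\in U$ to minimise $w_{e(v)}/q_{e(v)}$, and put $e^*=e(v)$. Since $z^*<0$, we have $v\in V^-$.

Call a multiset of traversals *admissible* if it contains $S$, all its edges meet $U$, and all its degrees are even. Such a multiset is connected and contains the depot, so it can be ordered into a route. Let $x_e$ be its number of services of $e$ outside $S$. Among the admissible optimal routes, choose one with $x$ lexicographically largest, taking $e^*$ as the first coordinate. Put $y_e=\lfloor x_e/2\rfloor$ and obtain $R_0$ by deleting these pairs. Then $R_0$ is admissible. Let
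$$A=\{e:x_e\text{ is odd}\},\qquad B=\{e:y_e>0\}.$$

Suppose that a non-zero integer vector $\sigma$ satisfies $|\sigma_e|\le x_e$ for all $e$ and $\sum_eq_e\sigma_e=0$, and has an even sum at every vertex. Then $x+\sigma$ and $x-\sigma$ define feasible admissible routes with average reduced cost $z^*$. Both are therefore optimal, and one is lexicographically larger than $x$. So no such $\sigma$ exists.

Taking for $\sigma$ twice the difference of two incidence vectors, we see that distinct subsets of $B$ have distinct total demands. As $j+1\le2^{j/2+1}$ for all integers $j\ge0$, we obtain
$$2^{|B|}\le(|B|+1)W\le2^{|B|/2+1}W.$$
Hence $|B|\le\kappa$. Since $R_0$ visits all of $U$, this proves (a).

Let $k$ be the number of edges of $A$ outside a maximal forest in $A$, and let $q(A)$ be the total demand of $A$. Exactly $2^k$ subsets of $A$ have all degrees even. Taking for $\sigma$ the difference of two of their incidence vectors shows that their total demands are distinct. Thus
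$$2^k\le q(A)+1,\qquad q(A)\le F+kW,\qquad |A|\le n-1+k.$$
The first inequality gives $q(A)\ge k^2/2$, so $kW\le k^2/4+W^2\le q(A)/2+W^2$. The second then gives $q(A)\le2F+2W^2$. Also $2^k\le(|A|+1)W$, so $k\le|A|/2+1+\log W$, and the third gives $|A|\le2n+2\log W$. The frame services each edge of $A$ once outside $S$. Inside $S$ it makes at most $n-1$ services, of total load at most $F$. This proves (b).

Finally, suppose that at least $q_{e^*}$ pairs lie on edges other than $e^*$. Comparing prefix sums modulo $q_{e^*}$, we find a non-empty collection of them whose load is a multiple of $2q_{e^*}$. Replace it by pairs on $e^*$ of the same total load. No required edge meeting $U$ has a smaller ratio than $e^*$, so the reduced cost does not rise. But $x_{e^*}$ increases, a contradiction. This proves (c). $\square$

### 3.2. Exact pricing

Put $L=3F+4W^2$. For $v\in V^-$, let $M=2q_{e(v)}$ and $\gamma=2w_{e(v)}<0$ be the load and reduced cost of a pair on $e(v)$. Define

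$$z(v)=\min_{0\le a,b\le L}\left\{f(v,a)+f(v,b)+\gamma\left\lfloor\frac{Q-a-b}{M}\right\rfloor\right\}.\tag{3}$$

Each term describes a route that walks to $v$, fills the vehicle with pairs on $e(v)$, and returns along a second walk in reverse. The algorithm has two cases.

> If $Q<2L$, evaluate (1) and (2) for $q=0,\dots,Q$, and return the best route ending at the depot.
>
> If $Q\ge2L$, evaluate (1) and (2) for $q=0,\dots,L$ only. Compute $z(v)$ for every $v\in V^-$. Return the best of these routes and the empty route.

This yields our main result.

**Theorem 1.** *Consider the CARP on an undirected graph with positive real costs and positive integer demands at most $W$. After $O(|E|+|V|\log|V|)$ pre-processing, independent of the dual prices, each pricing problem over non-elementary routes can be solved exactly in*
$$O\big(|E|\min\{Q,\ F+W^2\}\big)$$
*time, where $F\le(|V|-1)W$.*

**Proof.** The pre-processing consists of that in Theorem 3 and one maximum spanning forest computation [3]. Each value of $q$ costs $O(|E|)$ time, which settles the case $Q<2L$.

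Let $Q\ge2L$. Then $a+b\le Q$ in (3), so every finite term is the reduced cost of a feasible route. If $z^*=0$, the empty route is optimal. Otherwise take the route and vertex $v$ of Lemma 1, and delete the $y_{e(v)}$ pairs on $e(v)$. What remains is a route through $v$ of load at most $3F+2W^2+2W^2=L$. Cut it at $v$ into two walks, with loads $a$ and $b$. Feasibility gives $y_{e(v)}\le\lfloor(Q-a-b)/M\rfloor$. Since $\gamma<0$, it follows that $z(v)\le z^*$.

It remains to evaluate (3) in $O(L)$ time. Write $Q=KM+t$ with $0\le t<M$. For $0\le r<M$, compute
$$\phi(r)=\min\{f(v,r+jM)-j\gamma:\ j\ge0,\ r+jM\le L\}.$$
For $0\le r,s<M$, the number $-\lfloor(t-r-s)/M\rfloor$ is the least $h\in\{0,1,2\}$ with $r+s\le t+hM$. Using $\gamma<0$ again, we get
$$z(v)=\min_{h\in\{0,1,2\}}\Big[(K-h)\gamma+\min\{\phi(r)+\phi(s):\ r+s\le t+hM\}\Big].$$
With the prefix minima of $\phi$, each inner minimum takes $O(M)$ time, and $M\le L$. Predecessor pointers recover the two walks in $O(nL)$ time. $\square$

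We remark that the products $K\gamma$, one per vertex, are the only multiplications of reals in this algorithm. Everything else is done by addition, subtraction and comparison.

### 3.3. Exact pricing with large demands

When $W$ is very large, the term $W^2$ dominates. To remove it, we record loads only modulo the load of one pair. The difficulty is that a residue does not tell us whether the vehicle is overloaded. We therefore fill the vehicle using the edge whose pairs carry the *most load*, which need not be the edge of best ratio. By Lemma 1(a), this leaves so much slack that a coarse count of the remaining load suffices.

Put $\nu=3n+2\kappa$ and $H=4\kappa\nu$. If $Q<4\kappa HW$, we simply evaluate (1) and (2) up to $Q$. Suppose from now on that $Q\ge4\kappa HW$. A *burst* is a sequence of consecutive services of one edge with load at most $Q/H$. A *move* is a burst or a single deadheaded traversal. A walk made of moves, with at most $H$ bursts, has load at most $Q$.

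We try each required edge $e^\circ$ with $w_{e^\circ}\le0$. Put $M=2q_{e^\circ}$ and $\lambda=w_{e^\circ}/q_{e^\circ}$. The *adjusted cost* of a walk is its reduced cost minus $\lambda$ times its load. A walk is *anchored* if it starts at an end of $e^\circ$, or if one of its moves finishes at such an end.

> For every residue $r$ modulo $M$, find an anchored route of least adjusted cost $\psi(r)$ among those with at most $H$ bursts and load congruent to $r$.
>
> Let $Q_r$ be the largest integer at most $Q$ that is congruent to $r$. Add pairs on $e^\circ$ until the load is $Q_r$. The resulting route has reduced cost $\psi(r)+\lambda Q_r$.

We return the best route over all $e^\circ$ and $r$, or the empty route if that is better.

**Theorem 2.** *Under the assumptions of Theorem 1, pricing over non-elementary routes can be performed exactly in $O(|V||E|^2W\log^3(2W))$ time.*

**Proof.** Every route produced is feasible, so suppose that $z^*<0$ and take the route of Lemma 1. Its load exceeds $Q-2W$, since otherwise another pair on $e(v)$ would improve it. The frame carries at most $(3n+\kappa)W$, so the pairs carry at least $Q-\nu W\ge Q/2$. Hence the pairs on some edge $e^\circ$ carry at least $Q/(2\kappa)$. Deleting them leaves a route $R'$ of load at most $(1-2\eta)Q$, where $\eta=1/(4\kappa)$. Optimality implies $w_{e^\circ}\le0$.

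Order $R'$ by following the frame and inserting all pairs on any one edge together. Its services fall into at most $\nu$ runs: one for each service of the frame, and one for each edge with pairs. Cut each run greedily into bursts. Every burst except the last of its run has load greater than $Q/H-W\ge(1-\eta)Q/H$. So the number of bursts is at most
$$\nu+\frac{1-2\eta}{1-\eta}H\le\nu+(1-\eta)H=H.$$
Moreover, $R'$ is anchored, because an end of $e^\circ$ lies on the frame. Let $r$ be the residue of its load. Pairs on $e^\circ$ have adjusted cost zero, the optimal route has load at most $Q_r$, and $\lambda\le0$. Therefore $z^*\ge\psi(r)+\lambda Q_r$, and the algorithm is correct.

We compute $\psi$ by dynamic programming. A state consists of a vertex, a residue, and a flag saying whether the walk is required to be anchored. Round $0$ deadheads from the depot. Each of $H$ further rounds appends at most one burst and then deadheads. To deadhead, treat each residue in turn: apply Theorem 3 to the unflagged values, offer the results at the two ends of $e^\circ$ to the flagged states, and apply Theorem 3 to the flagged values. This takes $O(M|E|)$ time per round.

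To append a burst, fix its edge $e$, its starting end, the flag, and its number of services modulo $2$. With $\bar w=w_e-\lambda q_e$, we need for every residue $r$ a quantity of the form
$$\min_{0\le j\le J}\{\theta(r-(2j+\beta)q_e)+(2j+\beta)\bar w\},$$
where $\beta\in\{1,2\}$ and $\theta$ holds the values of the previous round. Adding $2q_e$ permutes the residues in cycles of a common length $p$. Values of $j$ that differ by $p$ refer to the same entry of $\theta$. So it suffices to keep the first $p$ values of $j$ if $\bar w\ge0$, and the last $p$ otherwise. Write each cycle out twice and subtract the linear term. The required quantities are then sliding-window minima, which take $O(p)$ time per cycle, or $O(M)$ per edge.

The total time is $O(|E_R|\,HW|E|)$, while the case $Q<4\kappa HW$ takes $O(\kappa HW|E|)$. Since $H=O(n\kappa^2)$, both are within the stated bound, as is the pre-processing. $\square$

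### 3.4. Heuristic pricing

If a small error in the load is acceptable, far fewer shortest-path computations are needed. We move the capacity constraint into the objective, as Handler and Zang [15] did for constrained shortest paths.

If no $w_e$ is negative, the empty route is optimal. Otherwise let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest positive values of $-w_e/q_e$. For $0<\mu\le\lambda_{\max}$, call a required edge *$\mu$-rich* if $w_e+\mu q_e\le0$. Give each required edge the length $\min\{c_e,\max\{0,w_e+\mu q_e\}\}$, and each other edge the length $c_e$. Let $d_\mu$ be the resulting distance from the depot to the nearest end of a $\mu$-rich edge. Note that $d_\mu$ is non-decreasing in $\mu$.

Fix $0<\varepsilon\le1$. For each $\mu=\lambda_{\min}(1+\varepsilon)^k\le\lambda_{\max}$, with $k=0,1,\dots$, construct a route as follows.

> Follow a path of length $d_\mu$ until it first meets a $\mu$-rich edge, servicing a required edge on the way when $w_e+\mu q_e<c_e$. Then service the rich edge repeatedly.
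>
> Cut this walk off as soon as its load reaches $(1+\varepsilon)Q/2$, and append its reversal.

Return the best of these routes and the empty route.

**Proposition 1.** *With $O(1+\varepsilon^{-1}\log(\lambda_{\max}/\lambda_{\min}))$ calls of Dijkstra's algorithm, the heuristic finds a route of reduced cost at most $z^*$ and load less than $(1+\varepsilon)Q+2W$.*

**Proof.** The load bound is immediate. Suppose that $z^*<0$, and let $\lambda$ be the largest value of $-w_e/q_e$ over the services of an optimal route. Adding $\lambda q_e$ to the reduced cost of each service makes every traversal cost at least its length for the parameter $\lambda$. The route reaches a $\lambda$-rich edge and returns, so $z^*\ge2d_\lambda-\lambda Q$.

Take the grid value $\mu$ with $\mu\le\lambda<(1+\varepsilon)\mu$. The path contains no $\mu$-rich edge, so each of its traversals contributes exactly its non-negative length to the reduced cost plus $\mu$ times the load. Services of the rich edge contribute at most zero. Wherever the walk is cut off, its reduced cost is thus at most $d_\mu-\mu(1+\varepsilon)Q/2\le d_\lambda-\lambda Q/2$. Doubling proves the claim. $\square$

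When $Q>2W$, we can run the heuristic with $Q'=(Q-2W)/(1+\varepsilon)$ in place of $Q$. It then returns a *feasible* column that is at least as good as every route of load at most $Q'$.

## 4. Deadheading in linear time

We now fix one deadheading step. Given $g:V\to\mathbb R\cup\{\infty\}$, we want $f(v)=\min_u\{g(u)+d(u,v)\}$ for all $v$. We may assume that $g$ is finite somewhere, so that $f$ is finite everywhere.

We follow the component hierarchy method of Thorup [6] and Pettie and Ramachandran [7]. Those algorithms maintain the exact minimum label of each unexplored component, a task studied by Gabow [16]. Here we show that an estimate suffices, with error proportional to the extent of the component. Such estimates are cheap to maintain, because dominated labels can be discarded.

### 4.1. Clusters and estimates

We place the vertices at distinct points $p(v)$ of the real line. An *interval* is a set $X$ of consecutive vertices, and $\ell(X)$ is the distance between its extreme points. The next two lemmas are proved in the Appendix.

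**Lemma 2.** *In $O(|E|+n\log n)$ time one can construct the points $p(v)$ and a rooted tree of intervals, called clusters. The root is $V$ and the leaves are the singletons. Each non-singleton cluster $C$ is partitioned by its $k_C\ge2$ children and has a step $\delta_C>0$, and:*

*(a) $d(u,v)\le|p(u)-p(v)|$ for all $u,v$;*

*(b) every edge between different children of $C$ costs at least $2\delta_C$, and $\delta_Y\le\delta_C/2$ for each non-singleton child $Y$;*

*(c) $\sum_C\ell(C)/\delta_C\le48n$, the sum being over the non-singleton clusters.*

By (a), we have $|f(u)-f(v)|\le|p(u)-p(v)|$. The algorithm keeps labels $D(v)\ge f(v)$, which only decrease, and we call $v$ *exact* if $D(v)=f(v)$. It also keeps a partition of $V$ into intervals, called *parts*, starting from the single part $V$.

**Lemma 3.** *Any sequence of $N$ operations of the following kinds can be performed in $O(n+N)$ time: lower a label; split a part in two; find the part containing a vertex; and, for a part $X$, return a value $\mathrm{est}(X)\in\mathbb R\cup\{\infty\}$ such that*

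$$\mathrm{est}(X)\ge f(v)-2\ell(X)\quad\text{for every }v\in X,\tag{4}$$

$$\mathrm{est}(X)\le f(u)\quad\text{for every exact }u\in X.\tag{5}$$

### 4.2. The algorithm

For each non-singleton cluster $C$ and each $h=0,\dots,\lceil\log k_C\rceil$, cut the ordered list of children into runs of $2^h$, the last possibly shorter. Each run is a *group* of *height* $h$, *owned* by $C$, and covers an interval. A group of height $h\ge1$ consists of one or two *subgroups* of height $h-1$. The highest group is the *top group* of $C$. The cluster $C$ owns $O(k_C)$ groups, and $\sum_Ck_C\le2n$.

A cluster has a clock $t_C$, which advances in *ticks* of length $\delta_C$. Some of its groups are *waiting*, and each waiting group is *due* at one particular tick. To *start $C$ at $\tau$* means to set $t_C:=\tau$ and make its top group waiting and due at the first tick. The parts of Lemma 3 are the waiting groups and the singletons that have been activated.

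The algorithm sets $D:=g$, starts $V$ at $\min_v g(v)$, and calls Advance$(V,\infty)$. The procedure Advance$(C,\beta)$ is as follows.

> If $C=\{v\}$, *settle* $v$. That is, for each edge $e=\{v,u\}$ with $D(v)+c_e<D(u)$, set $D(u):=D(v)+c_e$. If the part containing $u$ is a waiting group, make it due at the next tick of its owner.
>
> Otherwise, while $t_C<\beta$ and $C$ has an unsettled vertex, perform a tick:
>
> 1. While a waiting group $X$ owned by $C$ is due at this tick, *test* it. Let $h$ be its height.
>    - If $\mathrm{est}(X)\ge t_C+2^h\delta_C$, the test *fails*. Make $X$ due $2^h$ ticks later.
>    - Otherwise, if $h\ge1$, replace $X$ by its subgroups, waiting and due at this tick.
>    - Otherwise $X$ stops waiting, and the child $Y$ that it covers becomes *active*. If $Y$ is not a singleton, start it at $\mathrm{est}(X)$.
> 2. For each active child $Y$, call Advance$(Y,t_C+\delta_C)$. Deactivate $Y$ if all its vertices are settled.
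> 3. Set $t_C:=t_C+\delta_C$.

**Theorem 3.** *Let $G$ be connected and undirected, with positive real costs. After $O(|E|+|V|\log|V|)$ pre-processing, the values $f(v)$ and a corresponding shortest-path forest can be computed for any $g$ in $O(|E|)$ time. Reals are only added, subtracted and compared.*

**Proof.** For each $v$ with $f(v)<g(v)$, fix a *predecessor* $u$, joined to $v$ by an edge $e$ with $f(v)=f(u)+c_e$. Call $v\in C$ an *entry* of $C$ if it has no predecessor in $C$. Since costs are positive, a vertex minimising $f$ on $C$ is an entry. We prove three assertions by induction over the execution.

- (I) Every vertex is exact when it is settled.
- (II) Once $C$ has been started, every $v\in C$ with $f(v)<t_C$ is settled.
- (III) When a tick of $C$ begins, every entry $v$ of a child of $C$ with $f(v)<t_C+2\delta_C$ is exact.

For (III), suppose first that $v$ is also an entry of $C$. If $C=V$, then $f(v)=g(v)$, and $v$ was exact from the outset. Otherwise the tick takes place within a tick of the parent $P$, and $t_C<t_P+\delta_P$. By Lemma 2(b), $t_C+2\delta_C<t_P+2\delta_P$, so (III) for $P$ applies. If $v$ is not an entry of $C$, its predecessor $u$ lies in another child. Then $f(u)\le f(v)-2\delta_C<t_C$. By (I) and (II), $u$ has been settled with an exact label, so $v$ is exact.

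Next, suppose that a child $Y$ becomes active, with estimate $\tau<t_C+\delta_C$. Let $u$ minimise $f$ on $Y$. If $f(u)<t_C+\delta_C$, then $u$ is exact by (III), and (5) gives $\tau\le f(u)$. Otherwise $\tau\le f(u)$ holds trivially. So (II) holds when $Y$ is started, as it does when $V$ is started. If $Y=\{u\}$, then (4) gives $f(u)\le\tau$, so $u$ is exact by (III). This proves (I).

We must also show that step 3 preserves (II). Let $Y$ be a child of $C$ whose minimiser $u$ has $f(u)<t_C+\delta_C$. By (III), $u$ is exact when the tick begins. Suppose that after step 1 it still lies in a waiting group $X$ owned by $C$, of height $h$. The last test of $X$ failed, at some clock value $t$. No label in $X$ has changed since then, because a change would have caused another test by now. Thus $u$ was exact at that test, and $X$ is due $2^h$ ticks after it. That tick is still to come, so at the time of the test
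$$\mathrm{est}(X)\le f(u)<t_C+\delta_C\le t+2^h\delta_C.$$
This contradicts the failure of the test. Hence $Y$ has been activated. After step 2, either $Y$ is wholly settled or $t_Y\ge t_C+\delta_C$. In both cases, all its vertices with $f<t_C+\delta_C$ are settled. This completes the induction.

We now count operations. If $C$ is started at $\tau$, then $f\le\tau+2\ell(C)$ on $C$, by (4) or, for the root, by Lemma 2(a). So by (II), $C$ performs at most $1+2\ell(C)/\delta_C$ ticks. In particular, the algorithm terminates with every vertex settled. Similarly, a child $Y$ of $C$ is active during at most $2+2\ell(Y)/\delta_C$ ticks of $C$.

There are $O(|E|)$ label changes, and each brings at most one test forward. The top group of $C$ is tested at most once per tick. Consider any other group $X$ owned by $C$, of height $h$. It began to wait when a group $X'$ of height $h+1$ passed its test, at a clock value $t$. By (4) and (II), every test of $X$ occurs at a clock value less than $t+2^{h+1}\delta_C+2\ell(X')$. Apart from tests brought forward, $X$ is therefore tested at most
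$$3+\frac{2\ell(X')}{2^h\delta_C}$$
times. The groups $X'$ of a given height are disjoint intervals in $C$, and each has at most two subgroups. Summing over groups and heights gives $O(k_C+\ell(C)/\delta_C)$.

We keep the waiting groups of $C$ in doubly linked lists, in an array indexed by tick number. This array has length $O(k_C+\ell(C)/\delta_C)$. Its length and the numbers $2^h\delta_C$ are found by repeated addition during pre-processing. A count of the finished children detects when $C$ is wholly settled. By Lemmas 2(c) and 3, the total time is $O(|E|+n)=O(|E|)$. The edges that last lowered each label form the required forest. $\square$

## 5. A limit on further improvement

An instance of the *constrained shortest path problem* consists of a connected undirected graph, distinct vertices $s$ and $t$, an integer budget $B$, positive integer lengths $a_e\le B$, and costs $b_e\ge0$. The task is to find a cheapest $s$–$t$ path of length at most $B$. The classical dynamic program [17] takes $O(|E|\min\{B,|V|a_{\max}\})$ time, where $a_{\max}$ is the largest length.

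**Proposition 2.** *The constrained shortest path problem reduces in linear time to pricing on the same graph with one extra edge, with $Q=2B+1$ and $W=2a_{\max}$.*

**Proof.** Let $s$ be the depot, and make every edge required, with $q_e=2a_e$. Add a required edge $e_0=\{s,t\}$ with demand $1$ and $b_{e_0}=0$. Take $P>\sum_eb_e$, and set $c_e=P$ and $\pi_e=P+Pq_e-b_e$ for all edges. A feasible route with load $q$, with $j$ deadheaded traversals, and with $x_e$ services of each edge $e$ has reduced cost $-PQ+\Delta$, where
$$\Delta=P(Q-q)+Pj+\sum_eb_ex_e.$$

If $\Delta<P$, then $q=Q$ and $j=0$. Since $Q$ is odd, so is $x_{e_0}$. The other traversals then have odd degree exactly at $s$ and $t$. They therefore contain an $s$–$t$ path, of length at most $B$ and cost at most $\Delta$.

Conversely, a path of length $a\le B$ can be closed by $2(B-a)+1$ services of $e_0$. This gives a feasible route for which $\Delta$ is the cost of the path. So $z^*+PQ$ is the optimal cost if a feasible path exists, and is at least $P$ otherwise. $\square$

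When $W=O(|V|)$, Theorem 1 gives $O(|E|\min\{Q,|V|W\})$, which is the classical bound for this special case. Furthermore, Abboud et al. [18] showed that, under the Strong Exponential Time Hypothesis, the constrained shortest path problem on sparse graphs cannot be solved polynomially faster than $|V|B$. Under that hypothesis, a polynomial saving over $Q|E|$ is not to be expected on all instances.

## 6. Concluding remarks

We have shown that non-elementary pricing for the undirected CARP needs only $O(|V|W+W^2)$ load levels, however large the vehicle is, and that each level can be processed in linear time after pre-processing. These are worst-case results, and we have not tested the algorithms computationally. The method of Section 3.2 is the easiest to add to an existing code, since it works equally well with Dijkstra's algorithm in the deadheading step.

Three questions remain. The first is whether $O(|V||E|W)$ time is attainable for all $Q$ and $W$. The second is whether a bound like that of Lemma 1 holds under loop elimination [4,5], which forbids the pairs on which our exchanges rely. The third is whether the heuristic of Section 3.4 speeds up column generation on road networks with long routes.

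## Appendix

**Proof of Lemma 2.** Compute a minimum spanning tree $T$ [3] and sort its edges. Let $s_1$ be the least cost in $T$, and let $s_{i+1}$ be the least cost in $T$ that is at least $2s_i$. The tree edges with cost in $[s_i,2s_i)$ form *class* $i$. The clusters are the vertex sets of the components formed by the classes up to $i$, for $i=0,1,\dots$. If $C$ first appears at stage $i\ge1$, its children are the components of stage $i-1$ inside it, and $\delta_C=s_i/2$. (To avoid halving, run the algorithm on doubled data and recompute $f$ along the resulting forest.)

If an edge of $G$ joins two children of $C$, the tree path between its ends contains an edge of class $i$. By the minimality of $T$, the edge costs at least $s_i$. Together with $s_{i+1}\ge2s_i$, this proves (b).

Root $T$ and number its vertices in depth-first order. The *head* of a cluster is its vertex of least number. Order the children of each cluster by their heads, and let $v_1,\dots,v_n$ be the resulting order of the leaves. Each cluster is then an interval that begins with its head. Put $p(v_1)=0$ and $p(v_{j+1})=p(v_j)+d_T(v_j,v_{j+1})$, where $d_T$ is the distance in $T$. The triangle inequality gives (a). Once $T$ is known, sorting, set union and lowest common ancestor queries complete the construction in $O(n\log n)$ time.

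For (c), let $m(C)$ be the total cost of the tree edges within $C$, and let $Y_1,\dots,Y_k$ be the children of $C$. The gap between $Y_j$ and $Y_{j+1}$ is at most $m(Y_j)$ plus the tree distance between their heads. The depth-first tour of the subtree on $C$ has length $2m(C)$ and meets these heads in order. Hence $\ell(C)\le\sum_j\ell(Y_j)+3m(C)$, and by induction
$$\ell(C)\le3\sum_{C'\subseteq C}m(C'),$$
the sum being over non-singleton clusters. By (b), $\sum_{C\supseteq C'}1/\delta_C\le2/\delta_{C'}$. If $C_e$ is the smallest cluster containing the tree edge $e$, then $c_e<4\delta_{C_e}$. Therefore
$$\sum_C\frac{\ell(C)}{\delta_C}\le6\sum_{C'}\frac{m(C')}{\delta_{C'}}\le12\sum_{e\in T}\frac{c_e}{\delta_{C_e}}\le48n.\qquad\square$$

**Proof of Lemma 3.** Divide the ordered vertices into *blocks* of size $\lfloor\log n\rfloor$, the last possibly smaller. There are $b=O(n/\log n)$ blocks. A subset of a block is stored in one word. With tables of size $O(n)$, its nearest member on either side of a given position is found in constant time.

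*Within blocks.* Each block has a set of *live* vertices, initially empty, with all labels initially infinite. We maintain the condition
$$|D(u)-D(v)|\le|p(u)-p(v)|\tag{6}$$
for consecutive live vertices of a block, and hence for any two live vertices of that block. When $D(v)$ is lowered, we make $v$ live. While two consecutive live vertices violate (6), we remove the one with the larger label from the live set.

At first only the pairs containing $v$ can violate (6), and each removal creates at most one new consecutive pair. Each operation adds at most one live vertex, so the amortised time is constant. If $u$ is removed because of $u'$, then
$$D(u)>D(u')+|p(u)-p(u')|\ge f(u')+|p(u)-p(u')|\ge f(u).$$
It follows that every exact vertex is live.

*Across blocks.* The *core* of a part is the run of blocks wholly contained in it. We maintain the minimum label of each core by a dyadic decomposition, as in [6]. Each core is divided into its $O(\log n)$ maximal dyadic runs of blocks, called *pieces*. Every block, piece and core stores its minimum label. A block in a core points to its piece, a piece to its core, and a core to its part. Lowering a label thus takes constant time.

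A split that leaves the core intact also takes constant time. Any other split permanently removes a block from the cores, or permanently separates two adjacent blocks. So there are at most $2b$ such splits. For each, we build the new pieces by scanning their blocks, and spend $O(\log n)$ further time on the minima and pointers of the new cores. Cores are only ever subdivided, so each dyadic run is built at most once. The total cost is $O(b\log n)=O(n)$.

*Finding a part.* If the block of $v$ lies in a core, follow the pointers. Otherwise the part containing $v$ has an endpoint in that block. We mark the endpoints of all parts and store at each a pointer to its part. Take the nearest mark in the block at or before $v$ or, if there is none, the nearest mark after $v$. This mark belongs to the part of $v$.

*Estimating.* At most two blocks meet the part $X$ without lying inside it. From each, take one live vertex of $X$, if there is one. Let $\rho$ be the least of their labels and the minimum label of the core, with $\rho=\infty$ if there are no candidates. Return $\mathrm{est}(X)=\rho-\ell(X)$.

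If $\rho$ is finite, it is the label of a vertex of $X$. Thus $\rho\ge f(v)-\ell(X)$ for every $v\in X$, which gives (4). Now let $u\in X$ be exact. If $u$ lies in the core, then $\rho\le f(u)$. Otherwise $u$ is live in one of the two outer blocks, and (6) gives $\rho\le f(u)+\ell(X)$. This proves (5). $\square$
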